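# SOLVING NONNEGATIVE CONVEX MIN-MAX PROBLEMS THROUGH THE DUAL IN $O(n^2\log^2(m/\epsilon))$ ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the largest of $m$ nonnegative continuous convex functions on a compact convex subset of $\Re^n$. The only access to the problem is an oracle that exactly minimizes weighted sums of the functions. We give a deterministic interior point method for the dual problem that finds primal and dual solutions of relative accuracy $\epsilon$ with $O(n^2\log^2(m/\epsilon))$ oracle calls. The number of dual variables therefore enters only through its logarithm, although the dual objective is nonsmooth and its supergradients may span $\Re^m$. For deterministic methods some power of $\log m$ is unavoidable, even when $n=1$.

## 1. Introduction

Let $\mathcal X$ be a nonempty compact convex subset of $\Re^n$, and let $f_1,\dots,f_m$, $m\ge2$, be nonnegative continuous convex functions on $\mathcal X$. Our subject is the problem

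$$(\mathrm P)\qquad v^*:=\min_{x\in\mathcal X}\ \max_{1\le i\le m}f_i(x).$$

Write $f:=(f_1,\dots,f_m)^T$ and let $S$ be the unit simplex in $\Re^m$. The dual problem is

$$(\mathrm D)\qquad \max_{y\in S}h(y),\qquad\text{where } h(y):=\min_{x\in\mathcal X}y^Tf(x).$$

We shall repeatedly use the minimax theorem [14]: for a continuous convex-concave function on a product of two convex sets, one of them compact, the infimum and the supremum may be interchanged. In particular,

$$\max_{y\in S}h(y)=v^*. \tag{1}$$

We adopt the model of Sturm and Zhang [15], in which neither $f$ nor $\mathcal X$ is given. One can only submit a vector $y\in S$ to an oracle, which computes some optimal solution $\bar x$ of

$$\min_{x\in\mathcal X}y^Tf(x) \tag{2}$$

and reports $f(\bar x)$. This vector is a supergradient of $h$ at $y$, and $h(y)=y^Tf(\bar x)$. The same model underlies price-directive decomposition. Given $0<\epsilon\le1$, we look for $\bar y\in S$ and a convex combination $\hat x$ of the oracle's solutions such that

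$$\max_{1\le i\le m}f_i(\hat x)\le(1+\epsilon)\,h(\bar y). \tag{3}$$

If the functions take values in $[0,1]$, then (3) also bounds the absolute errors by $\epsilon$.

Sturm and Zhang proved a convergence result, without a rate, for a scaling supergradient method applied to a barrier version of (D). They left the recovery of a primal solution open. They singled out the case where $m$ is large compared with $n$, because (2) can then be much easier than (P). In that case, however, the dual has many more variables than the primal. This raises the question whether the *number* of calls to (2) is governed by $m$ or by $n$.

The standard bounds make no use of $n$. For functions with values in $[0,1]$ and absolute accuracy $\epsilon$, mirror descent and multiplicative weights need $O(\epsilon^{-2}\log m)$ calls [1, 12, 13]. Cutting plane methods for (D) need $O(m\log(m/\epsilon))$ calls [16, 17], and they yield primal solutions through accuracy certificates [11]. (For recovery by means of regularized solvers, see [2].) Grigoriadis and Khachiyan [7] reach any fixed relative accuracy with $O(m\log m)$ calls, which they show to be optimal up to the logarithm. Klein and Young [8] show that $\epsilon^{-2}\log m$ is the right order in a range of parameters. The dimension of the instances in both lower bounds grows with $m$.

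If the $f_i$ are affine, all supergradients lie in a subspace of dimension $n+1$, where a cutting plane method can work. Lee, Sidford and Wong [10] discuss dimension reduction of this kind, and Gladin [6] gives a method that adapts to exact or approximate low-dimensional structure in the observed gradients. For nonlinear functions there need be no such subspace. Already for $n=1$ and $f_i(x)=|x-i|$ on $[1,m]$, the supergradients span $\Re^m$. Clarkson's algorithm [3] does benefit from small $n$. But it solves constrained subproblems and evaluates all the functions at their solutions, and Oracle (2) provides neither operation.

We shall prove that (3) can be achieved with

$$O\big(n^2\log^2(m/\epsilon)\big)$$

calls. No smoothness, Lipschitz constant or upper bound for $f$ is required, and the method reads only the vectors $f(\bar x)$. To our knowledge, this is the first bound in this model that is polynomial in $n$, $\log m$ and $\log(1/\epsilon)$ for general convex functions. For instance, if $m=1/\epsilon=2^n$, it is $O(n^4)$, while the general upper bounds quoted above are exponential. We also show that a primal solution can be recovered with $O(n\log(m/\epsilon))$ calls from a sufficiently accurate interior dual solution.

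The key observation is that, after Dikin's affine scaling [4], each supergradient is close to a subspace of dimension $n+1$. The error, in the $L_1$ norm, is at most the slack of the corresponding cut. We construct a cutting plane method that tolerates such errors on a small box, without knowing the subspace. Its potential function combines the inscribed ellipsoid and volumetric ideas [16, 17] with adjustable coordinate weights, in the spirit of [5, 9]. A variant of Clarkson's reweighting argument then shows that few boxes have to be visited.

Our notation follows [15]. Iterations are indicated by superscripts and coordinates by subscripts. The all-one vector is $e$, and $\bar Y:=\operatorname{diag}(\bar y)$. Inequalities between vectors hold coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, and $\|w\|_H:=(w^THw)^{1/2}$ for positive definite $H$. Logarithms are natural, and all constants hidden by $O(\cdot)$ are absolute.

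Section 2 establishes the structure of the supergradients and describes the method. Section 3 bounds the number of calls and treats primal recovery. Section 4 contains lower bounds, and Section 5 discusses what remains open.

## 2. The scaling cutting plane method

If $v^*=0$, a call at $e/m$ returns $f(\bar x)=0$ and solves the problem. From here on we assume $v^*>0$, so that $h(y)>0$ whenever $y>0$.

The following lemma makes the observation of the introduction precise.

**Lemma 1** *Let $\hat y\in S$ and $x^{(1)},\dots,x^{(t)}\in\mathcal X$. Then $f(x^{(j)})=p^{(j)}+r^{(j)}$ for $1\le j\le t$, where the vectors $p^{(j)}$ lie in a common subspace of dimension at most $n+1$, and*

$$r^{(j)}\ge0,\qquad \hat y^Tr^{(j)}\le\hat y^Tf(x^{(j)})-h(\hat y).$$

PROOF.
Let $\Pi$ be the convex hull of the points $x^{(j)}$. For $x\in\Pi$ put

$$\bar f_i(x):=\min\Big\{\sum_j\pi_jf_i(x^{(j)}):\ \pi\ge0,\ \sum_j\pi_j=1,\ \sum_j\pi_jx^{(j)}=x\Big\}.$$

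By convexity, $\bar f_i\ge f_i$ on $\Pi$, with equality at each $x^{(j)}$. The function $\bar f_i$ is polyhedral, so on $\Pi$ it is the maximum of finitely many affine functions. Let $\mathcal A_i$ be the convex hull of these affine functions. By the minimax theorem,

$$h(\hat y)\le\min_{x\in\Pi}\sum_i\hat y_i\bar f_i(x)=\max_{\ell_1\in\mathcal A_1,\dots,\ell_m\in\mathcal A_m}\ \min_{x\in\Pi}\sum_i\hat y_i\ell_i(x).$$

Let the affine map $\ell=(\ell_1,\dots,\ell_m)^T$ attain the maximum, and put $p^{(j)}:=\ell(x^{(j)})$. These vectors span a space of dimension at most $n+1$. Moreover, $p^{(j)}\le f(x^{(j)})$ and $\hat y^Tp^{(j)}\ge h(\hat y)$. □

The lemma controls the residuals only in the norm weighted by $\hat y$. We therefore work in regions on which the weights are nearly constant. Fix

$$\theta:=1/3000.$$

**The local procedure.** The input consists of a positive vector $\bar y\in S$, a tolerance $0<\eta\le1$, and a polytope $Q$ with

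$$\bar y\in Q\subseteq\{y\in S:\ (1-\theta)\bar y\le y\le(1+\theta)\bar y\}. \tag{4}$$

The substitution $y=\bar Y(e+u)$ turns $Q$ into a polytope $U\subseteq[-\theta,\theta]^m$. We start with $u^{(1)}:=0$.

In round $t=1,2,\dots$ we call the oracle at $\bar Y(e+u^{(t)})$. Let $x^{(t)}$ be its solution, and put $a^{(t)}:=\bar Yf(x^{(t)})$. Let $\hat y$ be the best point queried so far, and define

$$b_t:=h(\hat y),\qquad h_t(y):=\min_{1\le j\le t}y^Tf(x^{(j)}).$$

Note that $h_t\ge h$ and $b_t\ge h(\bar y)>0$. The procedure stops and returns $\hat y$ if

$$\max_{y\in Q}h_t(y)\le(1+\eta)\,b_t. \tag{5}$$

This test is a linear program. If it fails, we introduce the slacks

$$s_{t,j}(u):=(a^{(j)})^T(e+u)-b_t,\qquad 1\le j\le t,$$

and the nonempty convex set

$$\Omega_t:=\{(u,z)\in U\times\Re^m:\ s_{t,j}(u)>0\text{ for all }j,\quad z_i\ge-\log m\text{ for all }i\}.$$

For $(u,z)\in\Omega_t$ and $\lambda\in[0,1]^t$, let $D(z):=\operatorname{diag}(\exp z_1,\dots,\exp z_m)$ and

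$$H_t(u,z,\lambda):=D(z)+\sum_{j=1}^t\lambda_j\frac{a^{(j)}(a^{(j)})^T}{s_{t,j}(u)^2},$$

$$L_t(u,z,\lambda):=\log\det H_t(u,z,\lambda)-\sum_{i=1}^mz_i-\sum_{j=1}^t\lambda_j+\theta^2\sum_{i=1}^m\exp\Big(z_i+\frac{u_i^2}{\theta^2}\Big). \tag{6}$$

The potential function and its optimal value are

$$\Phi_t(u,z):=\max_{\lambda\in[0,1]^t}L_t(u,z,\lambda),\qquad\phi_t:=\inf_{\Omega_t}\Phi_t.$$

The next round uses a pair $(u^{(t+1)},z^{(t+1)})\in\Omega_t$, chosen by any fixed rule, with

$$\Phi_t(u^{(t+1)},z^{(t+1)})\le\phi_t+\tfrac1{100}. \tag{7}$$

Finding such a pair requires no oracle calls, and we shall see that it is a convex problem.

The variables $z$ deal with the residuals of Lemma 1. Increasing $z_i$ reduces the influence of the $i$-th coordinate of the cuts on $\log\det H_t-\sum_iz_i$. The last term of (6) is the price for doing so.

**The main iteration.** Let $0<\zeta<1$ be the desired relative accuracy in (D), and put

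$$q:=\min\{m,n+1\},\qquad\delta:=\frac{\theta}{10q},\qquad K:=\Big\lceil\frac4\delta\log\frac m\zeta\Big\rceil.$$

Start from $y^{(0)}:=e/m$. For $k=0,\dots,K-1$, define

$$Q_k:=\{y\in S:\ (1-\delta)y^{(k)}\le y\le(1+\theta)y^{(k)}\},\qquad\alpha_k:=\min_iy_i^{(k)},\qquad\eta_k:=\tfrac12\delta\zeta\alpha_k,$$

and let $y^{(k+1)}$ be the output of the local procedure for $\bar y=y^{(k)}$, $Q=Q_k$ and $\eta=\eta_k$. The box $Q_k$ is asymmetric: a coordinate may rise $10q$ times as fast as it may fall.

We shall prove that $h(y^{(K)})\ge(1-\zeta)v^*$ and that each iteration takes $O(n\log(m/\zeta))$ calls.

## 3. Convergence analysis

We begin with the local procedure. The plan is to show that $\phi_t$ grows by at least $1/100$ per round, whereas Lemma 1 permits only half that growth, apart from a logarithmic term. In Lemmas 2–4, $t$ is a round in which the procedure does not stop.

**Lemma 2** *The function $L_t$ is convex in $(u,z)$ and concave in $\lambda$. The function $\Phi_t$ is convex and positive, and it attains its infimum on $\Omega_t$.*

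PROOF.
Concavity in $\lambda$ follows from that of $\log\det$. For fixed $\lambda$, consider

$$\psi(z,\omega):=\log\det\Big(D(z)+\sum_j\lambda_j\exp(\omega_j)\,a^{(j)}(a^{(j)})^T\Big). \tag{8}$$

By the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials of linear forms in $(z,\omega)$. Hence $\psi$ is convex. It is also nondecreasing in $\omega$, so it remains convex when we substitute the convex functions $\omega_j=-2\log s_{t,j}(u)$. The other terms of (6) are convex in $(u,z)$ as well. Thus $L_t(\cdot,\cdot,\lambda)$ and $\Phi_t$ are convex.

Taking $\lambda=0$ gives $\Phi_t(u,z)\ge\theta^2\sum_i\exp z_i>0$, so $z$ is bounded on every level set of $\Phi_t$. We have $a^{(j)}\ne0$, because $h$ is positive at all query points. Taking for $\lambda$ the $j$-th unit vector then shows that $s_{t,j}$ is bounded away from zero on every level set. As $\Phi_t$ is continuous, its level sets are compact. □

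**Lemma 3** *If the procedure does not stop in round $t+1$ either, then $\phi_{t+1}\ge\phi_t+\frac1{100}$.*

PROOF.
Let $(u,z)$ minimize $\Phi_t$. By Lemma 2 and the minimax theorem, there is a $\lambda\in[0,1]^t$ such that $(u,z,\lambda)$ is a saddle point of $L_t$. Put

$$H:=H_t(u,z,\lambda),\qquad s_j:=s_{t,j}(u),\qquad\sigma_j:=(a^{(j)})^TH^{-1}a^{(j)}/s_j^2.$$

The derivative of $L_t$ with respect to $\lambda_j$ is $\sigma_j-1$. Since $D(z)$ is positive definite, $\lambda_j\sigma_j<1$. This excludes $\lambda_j=1$ at a maximum, and therefore

$$\sigma_j\le1,\qquad\lambda_j\sigma_j=\lambda_j. \tag{9}$$

We first estimate how $L_t(\cdot,\cdot,\lambda)$ grows away from its minimizer. For $(u',z')\in\Omega_t$ define

$$E:=L_t(u',z',\lambda)-\phi_t,\qquad\xi_j:=\frac{(a^{(j)})^T(u'-u)}{s_j}>-1,$$

$$w_i:=\theta^2\exp\Big(z_i+\frac{u_i^2}{\theta^2}\Big),\qquad\Delta_i:=z_i'-z_i+\frac{(u_i')^2-u_i^2}{\theta^2}.$$

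In passing from $(u,z)$ to $(u',z')$, the argument $\omega_j$ of (8) changes by

$$-2\xi_j+2\big(\xi_j-\log(1+\xi_j)\big),$$

and the $i$-th exponential term of (6) changes by

$$w_i\Big[z_i'-z_i+\frac{2u_i(u_i'-u_i)}{\theta^2}\Big]+w_i\Big[\exp\Delta_i-1-\Delta_i+\frac{(u_i'-u_i)^2}{\theta^2}\Big].$$

Apply the gradient inequality to $\psi$, noting that $\partial\psi/\partial\omega_j=\lambda_j$ by (9). The terms that are linear in $(u'-u,z'-z)$ add up to a directional derivative of $L_t(\cdot,\cdot,\lambda)$ at its minimizer, which is nonnegative. Since $w_i\ge\theta^2\exp z_i$, we obtain

$$E\ge2\sum_j\lambda_j\big(\xi_j-\log(1+\xi_j)\big)+\sum_i\exp(z_i)(u_i'-u_i)^2+\sum_iw_i(\exp\Delta_i-1-\Delta_i). \tag{10}$$

All three sums are nonnegative. Let $\rho:=\|u'-u\|_H$, so that

$$\rho^2=\sum_j\lambda_j\xi_j^2+\sum_i\exp(z_i)(u_i'-u_i)^2.$$

By (9) and the Cauchy–Schwarz inequality, $|\xi_j|\le\rho$. Using $2(\xi-\log(1+\xi))\ge\xi^2/(1+|\xi|)$ in (10), we find $E\ge\rho^2/(1+\rho)$. Consequently,

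$$E\le\tfrac1{100}\quad\Longrightarrow\quad\|u'-u\|_H\le\tfrac19\ \text{ and }\ |\xi_j|\le\tfrac19\ \text{ for all }j. \tag{11}$$

By (7), this applies to the next query point, so $\|u^{(t+1)}-u\|_H\le1/9$.

Now let $(u',z')$ be any point of $\Omega_{t+1}$. Since $b_{t+1}\ge b_t$, the old slacks do not increase in round $t+1$. In particular, $(u',z')\in\Omega_t$. Put

$$H':=H_t(u',z',\lambda),\qquad a:=a^{(t+1)},\qquad s:=s_{t+1,t+1}(u').$$

Evaluating $L_{t+1}$ at the multipliers $(\lambda,\tau)$, where $0\le\tau\le1$, gives

$$\Phi_{t+1}(u',z')\ge\phi_t+E+\log\Big(1+\tau\,\frac{a^T(H')^{-1}a}{s^2}\Big)-\tau. \tag{12}$$

If $E\ge1/100$, the choice $\tau=0$ yields the required bound.

Suppose that $E<1/100$, and let $d:=u'-u^{(t+1)}$. Then $\|d\|_H\le2/9$ by (11), and $|d_i|\le2\theta$ for all $i$. We have

$$\theta^2\exp z_i'\le w_i\exp\Delta_i,\qquad w_i\le\theta^2\exp(z_i+1),\qquad\exp\Delta_i\le2(\exp\Delta_i-1-\Delta_i)+2\log2.$$

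Together with (10), these inequalities imply

$$\sum_i\exp(z_i')\,d_i^2\le8E+4\sum_i\exp(z_i)\,d_i^2.$$

The $j$-th rank-one term of $H'$ is that of $H$ multiplied by $(1+\xi_j)^{-2}$, which is less than $4$ by (11). Hence

$$\|d\|_{H'}^2\le8E+4\|d\|_H^2\le\tfrac8{100}+\tfrac{16}{81}<\tfrac13.$$

The number $a^T(e+u^{(t+1)})$ is the value of $h$ at the latest query point, so it is at most $b_{t+1}$. It follows that

$$0<s\le a^Td\le\big(a^T(H')^{-1}a/3\big)^{1/2}.$$

With $\tau=1/2$, inequality (12) now gives $\Phi_{t+1}(u',z')\ge\phi_t+\log\frac52-\frac12>\phi_t+\frac1{100}$. □

The primal dimension enters through the next estimate.

**Lemma 4** *We have*

$$\phi_t\le(n+1)\log\Big(1+\frac{72\,mt}{(n+1)\eta^2}\Big)+\frac t{200}+1.$$

PROOF.
Since (5) fails, some $y'\in Q$ has $h_t(y')>(1+\eta)b_t$. Let $u\in U$ correspond to the midpoint $(\hat y+y')/2$, and put $s_j:=s_{t,j}(u)$. Apply Lemma 1 to the best point $\hat y$ and the oracle's solutions $x^{(1)},\dots,x^{(t)}$. As $b_t=h(\hat y)$,

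$$s_j\ge\tfrac12\big(\hat y^Tf(x^{(j)})-b_t\big)+\tfrac12\eta b_t\ge\tfrac12\hat y^Tr^{(j)}+\tfrac12\eta b_t. \tag{13}$$

Write $a^{(j)}/s_j=\tilde p^{(j)}+\tilde r^{(j)}$, where $\tilde p^{(j)}:=\bar Yp^{(j)}/s_j$ and $\tilde r^{(j)}:=\bar Yr^{(j)}/s_j\ge0$.

Every $y\in Q$ satisfies $\bar y\le\frac32y$. Taking $y=\hat y$ gives $\bar y^Tr^{(j)}\le\frac32\hat y^Tr^{(j)}$. Taking for $y$ the $j$-th query point, and using $f\ge0$, gives $\|a^{(j)}\|\le e^Ta^{(j)}\le\frac32b_t$. Thus (13) implies

$$e^T\tilde r^{(j)}\le3,\qquad\|\tilde p^{(j)}\|\le3/\eta+3\le6/\eta. \tag{14}$$

Define $z$ by

$$\exp z_i:=\frac1m+\frac1\theta\sum_{j=1}^t\tilde r_i^{(j)},$$

and let $D:=D(z)$. Then $(u,z)\in\Omega_t$. By (14), the last term of (6) is at most

$$3\theta^2(1+3t/\theta)\le1+9\theta t.$$

For every $\lambda\in[0,1]^t$, the matrix $D^{-1/2}H_t(u,z,\lambda)D^{-1/2}$ is at most $I+M_1+M_2$ in the semidefinite order, where

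$$M_1:=2\sum_jD^{-1/2}\tilde p^{(j)}(\tilde p^{(j)})^TD^{-1/2},\qquad M_2:=2\sum_jD^{-1/2}\tilde r^{(j)}(\tilde r^{(j)})^TD^{-1/2}.$$

The matrix $M_1$ has rank at most $n+1$ and trace at most $72mt/\eta^2$. Since $\tilde r_i^{(j)}\exp(-z_i)\le\theta$, the trace of $M_2$ is at most $6\theta t$. By the concavity of $\log\det$ and the arithmetic-geometric mean inequality,

$$\log\det(I+M_1+M_2)\le\log\det(I+M_1)+\operatorname{tr}M_2\le(n+1)\log\Big(1+\frac{72\,mt}{(n+1)\eta^2}\Big)+6\theta t.$$

Adding the two estimates and using $15\theta=1/200$ gives the stated bound for $\Phi_t(u,z)$, and hence for $\phi_t$. □

**Lemma 5** *The local procedure stops after $O(n\log(m/\eta))$ oracle calls.*

PROOF.
If it does not stop in round $t$, then $\phi_t\ge(t-1)/100$ by Lemmas 2 and 3. By Lemma 4, the ratio $\beta:=t/(n+1)$ then satisfies

$$\beta\le200\log(1+72m\beta/\eta^2)+101.$$

This implies $\beta=O(\log(m/\eta))$. □

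We turn to the main iteration. As in Clarkson's analysis [3], we follow the weights of a small set of functions that determines the optimal value.

**Lemma 6** *The main iteration uses $O(n^2\log^2(m/\zeta))$ oracle calls, and $h(y^{(K)})\ge(1-\zeta)v^*$.*

PROOF.
We have $\alpha_k\ge\exp(-2\delta K)/m$ and $1/\delta=O(m)$, so $\log(m/\eta_k)=O(\log(m/\zeta))$. Since $K=O(n\log(m/\zeta))$, the number of calls follows from Lemma 5.

The convex sets $\{x\in\mathcal X:f_i(x)<v^*\}$ have empty intersection. By Helly's theorem, the same is true for a subfamily indexed by a set $B$ with $|B|\le q$. Applying (1) to this subfamily, we obtain $y^*\in S$ with $h(y^*)=v^*$ and $y_i^*=0$ for $i\notin B$.

The relative errors $\gamma_k:=1-h(y^{(k)})/v^*$ are nonincreasing and at most $1$. Assume that $\gamma_K>\zeta$. Call iteration $k$ *raising* if $y_i^{(k+1)}\ge(1+\theta/2)y_i^{(k)}$ for some $i\in B$. Let $K_1$ be the number of raising iterations, and let $K_2:=K-K_1$.

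Suppose that iteration $k$ is not raising, and consider

$$y:=(1-\alpha_k)y^{(k+1)}+\alpha_k\big((1-\delta)y^{(k)}+\delta y^*\big)\in S.$$

Clearly $y\ge(1-\delta)y^{(k)}$, and $y_i\le(1+\theta)y_i^{(k)}$ for $i\notin B$. For $i\in B$,

$$y_i\le(1+\theta/2)y_i^{(k)}+\alpha_k\delta\le(1+\theta)y_i^{(k)}.$$

Thus $y\in Q_k$. The stopping test (5) and the concavity of $h$ give

$$h(y^{(k+1)})+\eta_kv^*\ge h(y)\ge(1-\alpha_k)h(y^{(k+1)})+\alpha_k\big((1-\delta)h(y^{(k)})+\delta v^*\big).$$

After rearranging,

$$\gamma_{k+1}\le(1-\delta)\gamma_k+\delta\zeta/2\le(1-\delta/2)\gamma_k.$$

Therefore $K_2\le2\delta^{-1}\log(1/\zeta)$.

Next consider $\sum_{i\in B}\log y_i^{(k)}$. This sum is never positive, and it is at least $-q\log m$ for $k=0$. In one iteration each term falls by at most $-\log(1-\delta)\le2\delta$, so the sum falls by at most $2q\delta=\theta/5$. In a raising iteration one term increases by at least $\log(1+\theta/2)\ge2\theta/5$, so the sum increases by at least $\theta/5$. Hence

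$$K_1-K_2\le\frac{5q\log m}\theta=\frac{\log m}{2\delta}.$$

It follows that $K=(K_1-K_2)+2K_2<4\delta^{-1}\log(m/\zeta)$, contrary to the definition of $K$. □

It remains to produce a primal solution. For this we keep the dual variables away from the boundary. Put

$$\mu:=\frac\epsilon{3m},\qquad S_\mu:=\{y\in S:\ y\ge\mu e\},\qquad\zeta:=\frac{\theta\mu\epsilon}9. \tag{15}$$

**Theorem 1** *Let $f_1,\dots,f_m$ be nonnegative continuous convex functions on a compact convex set $\mathcal X\subseteq\Re^n$, and let $0<\epsilon\le1$. With the parameters (15), suppose that $\bar y\in S_\mu$ is given and that*

$$h(\bar y)\ge(1-\zeta)\max_{y\in S_\mu}h(y).$$

*Then $O(n\log(m/\epsilon))$ calls to Oracle (2) suffice to find a convex combination $\hat x$ of its solutions that satisfies (3).*

PROOF.
Run the local procedure with $\eta=\zeta$ and

$$Q=\{y\in S_\mu:\ (1-\theta)\bar y\le y\le(1+\theta)\bar y\}.$$

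By Lemma 5, it stops in a round $t=O(n\log(m/\epsilon))$. At that point,

$$\max_{y\in Q}h_t(y)\le\frac{1+\zeta}{1-\zeta}\,h(\bar y)\le(1+3\zeta)\,h(\bar y).$$

Let $y'\in S_\mu$. The point $\bar y+\theta\mu(y'-\bar y)$ lies in $Q$. Since $h_t$ is concave and $h_t(\bar y)\ge h(\bar y)$, we get

$$h_t(y')\le\Big(1+\frac{3\zeta}{\theta\mu}\Big)h(\bar y)=\Big(1+\frac\epsilon3\Big)h(\bar y).$$

For arbitrary $y\in S$, apply this to $y'=(1-m\mu)y+\mu e$. As $f\ge0$, we have $h_t(y')\ge(1-\epsilon/3)h_t(y)$. Hence

$$\max_{y\in S}h_t(y)\le\frac{1+\epsilon/3}{1-\epsilon/3}\,h(\bar y)\le(1+\epsilon)\,h(\bar y).$$

The dual of the linear program on the left yields weights $\pi_j\ge0$ with sum one such that

$$\max_i\sum_j\pi_jf_i(x^{(j)})\le(1+\epsilon)\,h(\bar y).$$

By convexity, $\hat x:=\sum_j\pi_jx^{(j)}$ satisfies (3). □

To obtain the vector $\bar y$ required in Theorem 1, apply the main iteration to

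$$\tilde f:=(1-m\mu)f+\mu\,(e^Tf)\,e.$$

The components of $\tilde f$ are nonnegative, continuous and convex. For $y\in S$ we have $y^T\tilde f=((1-m\mu)y+\mu e)^Tf$, so one call to the oracle for $f$ answers one call for $\tilde f$. The map $y\mapsto(1-m\mu)y+\mu e$ takes $S$ onto $S_\mu$. By Lemma 6, the image of $y^{(K)}$ under this map meets the hypothesis of Theorem 1. Finally, $\log(m/\zeta)=O(\log(m/\epsilon))$ by (15). This proves our main result.

**Theorem 2** *Let $f_1,\dots,f_m$ be nonnegative continuous convex functions on a compact convex set $\mathcal X\subseteq\Re^n$, and let $0<\epsilon\le1$. There is a deterministic method which, given only $m$, $n$, $\epsilon$ and the exact Oracle (2), makes*

$$O\big(n^2\log^2(m/\epsilon)\big)$$

*calls and finds $\bar y\in S$ and the weights of a convex combination $\hat x$ of the oracle's solutions such that*

$$h(\bar y)\le v^*\le\max_{1\le i\le m}f_i(\hat x)\le(1+\epsilon)\,h(\bar y).$$

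## 4. Lower bounds

A standard example (cf. [7]) shows that at least linear growth in $n$ is necessary. Take $m=n$, $\mathcal X=S$ and $f(x)=x$, and let the oracle return vertices. Then $v^*=1/n$, while every convex combination of $t$ vertices has a coordinate of at least $1/t$. So (3) requires $n/(1+\epsilon)$ calls, even if the dual optimum $e/n$ is known beforehand. Among methods that output a combination of the oracle's solutions, Theorem 1 is therefore optimal up to its logarithmic factor.

The dependence on $m$ cannot be removed entirely, even if only a rough dual solution is wanted.

**Theorem 3** *There is a constant $c>0$ with the following property for all sufficiently large $m$. For every deterministic method that makes at most $c\sqrt{\log m/\log\log m}$ calls, there are an instance with $n=1$ and $0\le f_i\le2$, and valid oracle answers, for which the output $y\in S$ has $h(y)<v^*/2$. This holds even if the oracle also reports its solution $\bar x$.*

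PROOF.
Let $N\ge2$, put $x_t:=(2N)^t$ for $0\le t\le N$, and take $\mathcal X:=[x_0,x_N]$. Let $\varphi_*$ be the piecewise linear function with breakpoints $x_t$ and values $\varphi_*(x_t)=2-t/N$.

For $1\le t\le N$, let $\varphi_t$ agree with $\varphi_*$ on $[x_0,x_{t-1}]$, decrease linearly to $0$ on $[x_{t-1},x_t]$, and then increase with slope $1/(4x_N)$. Each interval is $2N$ times as long as the previous one, so all these functions are convex. Their values lie in $[0,2]$ and their slopes are at least $-1$.

Let $R:=8x_N$ and assume $m\ge R^N$. Put $I_0:=\{1,\dots,R^N\}$ and $f_i:=0$ for $i\notin I_0$. Consider a method that makes $N-1$ calls, and regard its output as an $N$-th query. When the $t$-th query $y$ arrives, let $I_t$ consist of $R^{N-t}$ indices in $I_{t-1}$ with the smallest weights $y_i$. Set $f_i:=\varphi_t$ for $i\in I_{t-1}\setminus I_t$. The single index in $I_N$ receives $\varphi_*$.

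At the $t$-th query, let $W$ be the total weight of $I_t$. The set $I_{t-1}\setminus I_t$ has weight at least $(R-1)W$. Whatever the later assignments are, the slope of $y^Tf$ to the right of $x_t$ is therefore at least

$$\frac{(R-1)W}{4x_N}-W\ge0.$$

So $y^Tf$ has a minimizer in $[x_0,x_t]$. On this interval $f$ is already determined, since all functions with indices in $I_t$ will coincide there with $\varphi_*$. The oracle returns such a minimizer, and this answer is valid for the final instance.

For the output $y$, the index in $I_N$ has weight at most $1/R$. Hence

$$h(y)\le y^Tf(x_N)\le\tfrac14+\tfrac1R<\tfrac12,$$

whereas $v^*\ge\min\varphi_*=1$. Since $\log R^N=O(N^2\log N)$, the theorem follows. □

It also matters that the oracle minimizes. Multiplicative weights methods are often stated for a weaker oracle with a fixed threshold [1]. Given $y$, this oracle returns $x$ and $f(x)$ for some $x\in\mathcal X$ with $y^Tf(x)\le1$, or reports that there is none. With such an oracle, a small dimension does not lead to a polylogarithmic bound.

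**Theorem 4** *Let $n=2$ and $m\ge3$. With the fixed-threshold oracle, every deterministic method needs $m$ calls in the worst case to distinguish $v^*\le8/9$ from $v^*\ge1+1/m$. With Oracle (2), $O(\log^2m)$ calls suffice.*

PROOF.
The second statement follows from Theorem 2 with $\epsilon=1/8$.

For the first, let $\mathcal X$ be a regular $m$-gon centered at the origin, with vertices $x^{(1)},\dots,x^{(m)}$. Put

$$f_i(x):=\Big(1+\frac1m\Big)\min\{\tau\ge0:\ x\in x^{(i)}+\tau(\mathcal X-x^{(i)})\}.$$

This polyhedral convex function vanishes at $x^{(i)}$ and equals $1+1/m$ at the other vertices. Since $-x^{(i)}/2\in\mathcal X$, we have $f_i(0)\le\frac23(1+\frac1m)$, and so $v^*\le8/9$.

Answer each query $y$ with a vertex $x^{(j)}$ for which $y_j$ is largest. This is valid, because $y^Tf(x^{(j)})\le(1+1/m)(1-1/m)<1$. After fewer than $m$ calls, some vertex $x^{(i)}$ has not been returned. Replacing $f_i$ by the constant $1+1/m$ changes none of the answers and gives an instance with $v^*\ge1+1/m$. □

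## 5. Concluding remarks

For nonnegative convex functions and an exact oracle, the number of weighted-sum problems needed to solve (P) and (D) is bounded by a polynomial in $n$, $\log m$ and $\log(1/\epsilon)$. This supports the use of the dual approach when $m$ is much larger than $n$. We have counted oracle calls only. Each round also involves a linear program and a convex program in $2m$ variables, and the constants were chosen to simplify the proofs.

We have not determined the exact dependence on $n$: a factor of about $n$ separates Theorem 2 from the example at the start of Section 4. If (D) is known to have an optimal solution with at most $q$ nonzero coordinates, the proof of Lemma 6 gives $O(qn\log^2(m/\zeta))$ calls for the dual problem. Our method discards all cuts when it moves to a new box. Whether reusing them can give a nearly linear bound in general is an open question.
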